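# A short proof of the Bernstein–von Mises theorem for approximate confidence distribution computing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Approximate confidence distribution computing is a likelihood-free method whose parameter proposals may depend on the data. Thornton, Li & Xie (2017) justify it in large samples by a Bernstein–von Mises theorem. We prove that theorem from first principles, using one application of dominated convergence and a tail estimate based on Markov's inequality. The argument needs neither a rate of normal approximation for the summary statistic nor symmetry of the kernel. A linear change of variables then gives the corresponding theorem for regression adjustment, for a wider range of tolerance levels. The printed statements require some corrections, and examples show that none of these can simply be omitted.

*Keywords:* Approximate Bayesian computing; Bernstein–von Mises; Confidence distribution; Data-dependent prior; Regression adjustment.

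## 1. Introduction

### 1.1 Background to approximate confidence distribution computing

Likelihood-free methods are designed for models that are easy to simulate but whose likelihood is hard to evaluate. Suppose the data come from such a model with parameter $\theta_0\in\mathcal P\subset\mathbb R^p$. They are reduced to a statistic $S_n\in\mathbb R^d$, $d\ge p$, with density $f_n(s\mid\theta)$ and observed value $s_{\rm obs}$. Given a kernel $K$, a tolerance level $\varepsilon_n>0$ and a possibly data-dependent density $r_n$, Thornton, Li & Xie (2017), henceforth TLX, study the following procedure.

**Algorithm 1.** Repeat independently:

1. Draw $\theta$ from $r_n$, and then $s$ from $f_n(\cdot\mid\theta)$.
2. Keep $(\theta,s)$ with probability proportional to $K\{(s-s_{\rm obs})/\varepsilon_n\}$.

A retained pair has density
$$q_\varepsilon(\theta,s)\propto r_n(\theta)f_n(s\mid\theta)K\{(s-s_{\rm obs})/\varepsilon_n\}.\tag{1}$$
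Write $\theta_{\rm ACC}$ for its first component and $\theta_\varepsilon$ for the mean of $\theta_{\rm ACC}$ given the data. Let $a_n\to\infty$ be the convergence rate of $S_n$.

The main large-sample result of TLX is their Theorem 2. It says that when $\varepsilon_n=o(a_n^{-1})$, the simulated variation of $\theta_{\rm ACC}$ about $\theta_\varepsilon$ has the same normal limit as the sampling variation of $\theta_\varepsilon$ about $\theta_0$. Their Theorem 3 extends this to $\varepsilon_n=o(a_n^{-3/5})$ after regression adjustment.

### 1.2 A direct route to the limit theorems

Our Theorem 1 is Theorem 2 of TLX. In local coordinates, the right-hand side of (1) approaches a normal density times the kernel, and it has an integrable envelope. Dominated convergence therefore gives the limiting shape and the limiting mean together. The proof covers all the dimensions, kernels, tolerance levels and concentration rates of $r_n$ that TLX allow.

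Two points in the printed statement need correction.

- A claim about the mean $\theta_\varepsilon$ needs some control of the far tail of $r_n$. The condition we use is automatic when $\mathcal P$ is bounded or the limit of the summary grows at a power rate. For a fixed prior it is among the assumptions of Li & Fearnhead (2018a), on which TLX build.
- The two limits asserted by TLX hold exactly as they state them. However, the resulting match between simulation and sampling probabilities is uniform over convex sets, and can fail to be uniform over all Borel sets.

Our Theorem 2 treats regression adjustment for $\varepsilon_n=o(a_n^{-1/2})$. At large tolerance levels it uses two smoothness assumptions that TLX do not list. Their Theorem 3 is false if either is dropped. Section 4 gives counterexamples for all four points.

### 1.3 Related work

TLX reach their two theorems through eight auxiliary lemmas, which adapt arguments of Li & Fearnhead (2018a,b) and refer to those papers for many steps. That route replaces $f_n$ by a normal density, proves a limit theorem given each value of the summary, expands the moments separately, and bounds the error of the replacement. Thornton, Li & Xie (2022) restate both theorems, again as extensions of the work of Li & Fearnhead. We use none of these lemmas. We do take from Li & Fearnhead the local coordinates, the split into near and far parameter values, and the factorization of the normal density.

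Frazier et al. (2018) treat a fixed prior and the uniform kernel, with separate theorems for the shape and the mean. They already use polynomial deviation bounds, dominated convergence for small tolerance levels, and the threshold $a_n\varepsilon_n^2\to0$ for the unadjusted mean. Fearnhead (2017) explains the limits informally through a Gaussian linear model. Normal limits for a posterior given a summary appear earlier in Clarke & Ghosh (1995). Our tail estimate averages over the observed data, a device familiar from posterior consistency (Schwartz, 1965).

Regression adjustment is due to Beaumont et al. (2002). Nott et al. (2014) relate it to Bayes linear projection, and Lawless et al. (2023) study it when the summaries converge at different rates.

### 1.4 Notation

We write $\mathrm{pr}$ for probability over the data under $\theta_0$, and $\mathrm{pr}^*$ for probability under (1) given the data. The Euclidean norm is $|\cdot|$, the derivative in $\theta$ is $D$, and $\phi$ is the standard normal density in the dimension of its argument. Constants $C$ and $C_k$ do not depend on $n$ and may change from line to line.

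For a centring function $\eta:\mathcal P\to\mathbb R^d$, let $g_n(\cdot\mid\theta)$ be the density of $a_n\{S_n-\eta(\theta)\}$ under $\theta$. With $A_0$ the limiting covariance matrix in Condition B below, put
$$I_0=D\eta(\theta_0)^{T}A_0^{-1}D\eta(\theta_0),\qquad Z\sim N(0,I_0^{-1}).$$

## 2. From two limits to frequentist guarantees

Set $V=a_n(\theta_{\rm ACC}-\theta_\varepsilon)$ and $W=a_n(\theta_\varepsilon-\theta_0)$. The limits to be proved, equations (9) and (10) of TLX, are
$$\sup_{B\ \mathrm{Borel}}\big|\mathrm{pr}^*(V\in B)-\mathrm{pr}(Z\in B)\big|\to0\quad\text{in probability},\tag{2}$$
$$W\to Z\quad\text{in distribution}.\tag{3}$$
The next lemma records what they imply for inference. All proofs are in the appendix.

**Lemma 1.** *Suppose (2) and (3) hold. Then*
$$\sup_{B\ \mathrm{convex,\ Borel}}\big|\mathrm{pr}^*(V\in B)-\mathrm{pr}(W\in B)\big|\to0\quad\text{in probability}.\tag{4}$$
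*Further, let $\psi:\mathbb R^p\to\mathbb R$ be continuous and such that $\psi(Z)$ has a continuous distribution function. Put $F_n(x)=\mathrm{pr}^*\{\psi(V)\le x\}$. For $0<\alpha<1$, the region*
$$\Gamma_{1-\alpha}=\big\{\theta:F_n[\psi\{a_n(\theta_\varepsilon-\theta)\}]\le1-\alpha\big\}$$
*contains $\theta_0$ with probability tending to $1-\alpha$.*

Statement (4) is the matching requirement in Condition 1 of TLX, for convex sets. Linear and quadratic choices of $\psi$ give one-sided bounds, intervals and ellipsoids.

## 3. Large-sample coverage of Algorithm 1

### 3.1 The Bernstein–von Mises theorem

Let $\mathcal P_0\subset\mathcal P$ be an open ball centred at $\theta_0$.

**Condition A.** There are $m>0$ and $0<\tau_n=o(a_n)$ such that $r_n(\theta_0)\ge m\tau_n^p$ with probability tending to one, and $\sup_{\theta\in\mathbb R^p}|Dr_n(\theta)|=O_p(\tau_n^{p+1})$.

**Condition B.**

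(i) The map $\eta$ has a derivative of rank $p$ at $\theta_0$, and $\inf_{|\theta-\theta_0|>\delta}|\eta(\theta)-\eta(\theta_0)|>0$ for every $\delta>0$.

(ii) As $n\to\infty$ and $\theta\to\theta_0$ jointly, $g_n(\cdot\mid\theta)$ converges uniformly to the $N(0,A_0)$ density, where $A_0$ is positive definite.

(iii) For every $k$, we have $g_n(w\mid\theta)\le C_k(1+|w|)^{-k}$ for $\theta\in\mathcal P_0$, and $\int|w|^kg_n(w\mid\theta)\,dw\le C_k$ for $\theta\in\mathcal P$.

**Condition C.** The kernel is a probability density, is bounded away from zero near the origin, and satisfies $K(v)\le C_k(1+|v|)^{-k}$ for every $k$.

Conditions A–C follow from those of TLX, as the appendix verifies. The remaining condition controls the far tail. We use it with $j=1$ for means and $j=2$ for least squares.

**Condition D$_j$.** There are $\kappa\ge0$ and a nonrandom function $\pi\ge0$ such that $r_n(\theta)/r_n(\theta_0)\le O_p(a_n^\kappa)\,\pi(\theta)$ uniformly on $\mathcal P$, and
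$$\int_{\mathcal P}(1+|\theta|)^j\{1+|\eta(\theta)|\}^{-\kappa}\pi(\theta)\,d\theta<\infty.$$

By Condition A, the first requirement always holds with $\pi(\theta)=1+|\theta|$ and any $\kappa\ge1$. Hence Condition D$_j$ is no extra assumption if $\mathcal P$ is bounded, or if $|\eta(\theta)|$ grows at least like a positive power of $|\theta|$. For arbitrary $\eta$, it holds for any fixed prior with a finite $j$th moment. It also holds for any data-dependent $r_n$ that meets the first requirement with $\pi(\theta)=(1+|\theta|)^{-p-j-1}$.

**Theorem 1.** *Assume Conditions A–C and D$_1$. If $\varepsilon_n=o(a_n^{-1})$, then (2) and (3) hold, and hence so do the conclusions of Lemma 1.*

### 3.2 Algorithm 1 with regression adjustment

Let $(\alpha_\varepsilon,\beta_\varepsilon)$ minimize the expectation of $|\theta-\alpha-\beta(s-s_{\rm obs})|^2$ under (1). The adjusted draw is $\theta^*_{\rm ACC}=\theta-\beta_\varepsilon(s-s_{\rm obs})$. Its mean is $\theta^*_\varepsilon=\alpha_\varepsilon$, the fitted value at $s_{\rm obs}$, and $\theta^*_{\rm ACC}-\theta^*_\varepsilon$ is the regression residual.

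**Theorem 2.** *Assume Conditions A–C and D$_2$, and let $\varepsilon_n=o(a_n^{-1/2})$. If $a_n\varepsilon_n$ is unbounded, assume also that $\eta$ is twice differentiable at $\theta_0$. If $\tau_n\varepsilon_n$ is unbounded, assume also that $\int r_n=1$ and*
$$\sup_{|u|\le1}\int|r_n(\theta+u/a_n)-r_n(\theta)|\,d\theta=o_p(1).\tag{5}$$
*Then (2) and (3) hold for $V=a_n(\theta^*_{\rm ACC}-\theta^*_\varepsilon)$ and $W=a_n(\theta^*_\varepsilon-\theta_0)$.*

Requirement (5) holds whenever $\int|Dr_n|=o_p(a_n)$. This includes the kernel density estimates in the minibatch scheme of TLX, provided their kernel has an integrable gradient and their bandwidth is of larger order than $a_n^{-1}$.

## 4. Examples

In each example $\theta_0=0$, $a_n=n^{1/2}$, and $w=a_n\{S_n-\eta(\theta)\}$ is exactly standard normal under $\theta$. The kernel is standard normal except in Example 4. All four examples meet the conditions printed in TLX, with the bounds on $r_n(\theta_0)$ understood to hold with probability tending to one.

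### 4.1 Small tolerance levels

Put $\sigma^2=1/n+\varepsilon_n^2$. The density of $\theta_{\rm ACC}$ is proportional to
$$r_n(\theta)\exp[-\{s_{\rm obs}-\eta(\theta)\}^2/(2\sigma^2)].$$

**Example 1** (the match can fail over Borel sets). Let $\eta(\theta)=\theta\in\mathbb R$. Take $r_n$ to be the $N(\mu_n,1)$ density, where $\mu_n\in[0,1)$ makes $s_{\rm obs}/\sigma^2+\mu_n$ an integer. Then $\theta_\varepsilon=(s_{\rm obs}+\sigma^2\mu_n)/(1+\sigma^2)$ lies on a nonrandom lattice. Thus $W$ is discrete while $V$ has a density. The supremum in (4), if taken over all Borel sets, equals one for every $n$.

**Example 2** (a tail condition is needed). Let $\eta(\theta)=\arctan\theta$, and let $r_n$ be the equal mixture of $N(0,1)$ and $N(e^{5n},1)$. When $|s_{\rm obs}|\le1$, the exponential factor above lies in $[e^{-4n},1]$ for all $\theta$. Hence $\theta_\varepsilon\ge e^n/2-1$, and (3) fails.

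### 4.2 Large tolerance levels

Write $v=(s-s_{\rm obs})/\varepsilon_n$, and consider data sequences along which $a_ns_{\rm obs}$ is bounded.

**Example 3** (one derivative of $\eta$ is not enough). Let $\eta(\theta)=\theta+|\theta|^\nu$ on $[-1/4,1/4]$, with $\nu\in\{3/2,2\}$. Let $r_n$ be a fixed smooth density supported there and positive at zero. Suppose $\varepsilon_n\to0$ and $a_n\varepsilon_n^\nu\to\infty$.

By dominated convergence, the accepted pair $(\theta/\varepsilon_n,w)$ is asymptotically standard bivariate normal, and $v-\theta/\varepsilon_n\to0$ in probability. Therefore
$$(s-\theta)/\varepsilon_n^\nu=|v|^\nu+o_p(1).$$
If the regression residual were $O_p(a_n^{-1})$, then $|v|^\nu$ would be within $o_p(1)$ of an affine function of $v$. This is impossible because $v$ has a normal limit, so (2) fails for the adjusted draw.

The choice $\nu=3/2$, $\varepsilon_n=a_n^{-5/8}$ contradicts Theorem 3 of TLX as printed. The choice $\nu=2$ shows that the exponent $1/2$ in our Theorem 2 cannot be lowered.

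**Example 4** (requirement (5) cannot be dropped). Let $\eta(\theta)=\theta\in\mathbb R^2$, and let $K$ be uniform on the unit disc. Put $b=a_n^{1/8}$, $\varepsilon_n=b^3/a_n=a_n^{-5/8}$ and $\xi=a_n(\theta-s_{\rm obs})$. Let $\chi$ be smooth and even, positive on $(-1,1)$ and zero elsewhere, and take
$$r_n(\theta)\propto\chi(|\xi|/b)+b^{-1}\chi(|\xi|-b^3).$$
As functions of $\xi$, the central bump and the ring both have integral of order $b^2$ and gradient $O(b^{-1})$. The conditions on $r_n$ therefore hold with $\tau_n=a_n/b$.

A draw is kept when $|\xi+w|\le b^3$. Central draws are kept with probability tending to one and have $v\to0$. For a ring draw, write $\xi=(b^3+\zeta)e$ with $|e|=1$. In the limit $v=e$, the variable $\zeta$ is symmetric, and the draw is kept when $e^Tw\le-\zeta$. Given this event, $e^Tw$ has a mean $\mu<0$ and, by symmetry, second moment one.

Let $\lambda\in(0,1)$ be the limiting share of ring draws among those kept. Under (1), $E|w|^2\to2$, $E(v^Tw)\to\lambda\mu$ and $E|v|^2\to\lambda$. Since $a_n\theta+w$ is affine in $v$, the scaled residual $V$ satisfies
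$$E|V|^2\le E|w-\mu v|^2\to2-\lambda\mu^2<2=E|Z|^2.$$
By Fatou's lemma, $V$ cannot converge in distribution to $Z$.

## 5. Discussion

The proof of Theorem 1 shows why the data may be used to build $r_n$. Once the far tail is removed, $r_n$ enters only through the ratio $r_n(\theta_0+t/a_n)/r_n(\theta_0)$. This ratio tends to one however $r_n$ was chosen.

For regression adjustment, we subtract the linear trend before making any approximation. The remaining variable is of order $a_n^{-1}$, so errors in the normal approximation are never multiplied by the large factor $a_n\varepsilon_n$. This is why the rate $o(a_n^{-2/5})$ that TLX assume for that approximation is unnecessary. Treating least squares as a projection also removes the need to expand $\beta_\varepsilon$.

Like the theorems of TLX, ours concern the distribution (1) and the population regression coefficients. They do not address Monte Carlo error or summaries without a density.

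## Appendix

### Proof of Lemma 1

Weak convergence to an absolutely continuous law on $\mathbb R^p$ is uniform over convex Borel sets (Ranga Rao, 1962). Applying this to (3) and combining with (2) gives (4).

Let $F$ be the distribution function of $\psi(Z)$. By (2), $\sup|F_n-F|=o_p(1)$. By (3), $F\{\psi(W)\}$ is asymptotically uniform on $(0,1)$. Hence so is $F_n\{\psi(W)\}$, which gives the coverage. ∎

### Notation and a tail bound for the remaining proofs

We drop the subscript $n$ from $a_n$, $\varepsilon_n$ and $\tau_n$. The conditions and conclusions are preserved by invertible affine changes of $\theta$ and of $s$. Replace $\theta$ by $I_0^{1/2}(\theta-\theta_0)$, and replace $s$ by $A_0^{-1/2}\{s-\eta(\theta_0)\}$ followed by a suitable orthogonal map. We may then assume that $\theta_0=0$, $\eta(0)=0$, the matrices $A_0$ and $I_0$ are identities, and $D\eta(0)$ is the map $Jt=(t,0)$.

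Split vectors in $\mathbb R^d$ as $y=(y_1,y_2)\in\mathbb R^p\times\mathbb R^{d-p}$. If $d=p$, the second block is absent and $\phi(y_2)=1$. Define
$$t=a\theta,\qquad v=(s-s_{\rm obs})/\varepsilon,\qquad z=as_{\rm obs},\qquad c=a\varepsilon,\qquad \rho(t)=r_n(t/a)/r_n(0).$$
By (1), the density of $(t,v)$ is proportional to
$$h=\rho(t)\,g_n(w\mid t/a)\,K(v),\qquad w=z+cv-a\eta(t/a),$$
with $h=0$ when $t/a\notin\mathcal P$. The vector $z$ has the bounded density $g_n(\cdot\mid0)$. It is asymptotically standard normal by Condition B(ii) and Scheffé's lemma.

Fix $\delta>0$ such that the ball $|\theta|\le\delta$ lies in $\mathcal P_0$ and $|\eta(\theta)-J\theta|\le|\theta|/2$ on it. Let $h_{\rm near}$ and $h_{\rm far}$ be the restrictions of $h$ to $|t|\le a\delta$ and $|t|>a\delta$.

**Lemma 2.** *Assume Conditions B, C and D$_j$, and let $\varepsilon=O(a^{-1/2})$. For every $k$,*
$$\iint(1+|t|+|v|)^jh_{\rm far}\,dt\,dv=O_p(a^{-k}).$$

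*Proof.* Put $L(\theta)=\int(1+|v|)^jg_n(w\mid\theta)K(v)\,dv$. By Condition D$_j$, the integral is at most
$$O_p(a^{p+j+\kappa})\int_{|\theta|>\delta}(1+|\theta|)^j\pi(\theta)L(\theta)\,d\theta.\tag{6}$$
Let $\Delta=\inf_{|\theta|>\delta}|\eta(\theta)|>0$. The event $\mathcal E=\{|z|\le a\Delta/2\}$ has probability tending to one. On it, for $|\theta|>\delta$,
$$|w-cv|=|z-a\eta(\theta)|\ge a|\eta(\theta)|/2.$$
Average over $z$, bound its density by a constant, and change variable from $z$ to $w$. For every $l$, Conditions B(iii) and C give
$$E\{L(\theta)1_{\mathcal E}\}\le C\iint(1+|v|)^j\left\{\frac{2|w-cv|}{a|\eta(\theta)|}\right\}^{l}g_n(w\mid\theta)K(v)\,dw\,dv\le C_l\,\frac{(a^{-1}+\varepsilon)^l}{|\eta(\theta)|^l}.$$
For $l\ge\kappa$, the integral in (6), restricted to $\mathcal E$, therefore has expectation $O(a^{-l/2})$. Take $l$ large and apply Markov's inequality. ∎

From here on the data can be treated as fixed. On events whose probability is arbitrarily close to one for large $n$, the bounds in Condition A, in Lemma 2 with $k=d+3$, and in $z=O_p(1)$ hold with fixed constants. When (5) is assumed, we may also require its left-hand side to lie below a fixed null sequence. To show that a quantity is $o_p(1)$, it suffices to show that it tends to zero along every sequence of datasets from such events. Fix one such sequence.

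Then $z$ is bounded, and Condition A gives
$$\rho(0)=1,\qquad|\rho(t)-\rho(t')|\le C(\tau/a)|t-t'|.\tag{7}$$
Put $R=1+|w|+|v|$. For $|t|\le a\delta$ we have $|t|\le2|a\eta(t/a)|=2|z+cv-w|$. Together with Conditions B(iii) and C, this yields
$$|t|\le C(1+c)R,\qquad g_n(w\mid t/a)K(v)\le C_kR^{-k}\qquad(|t|\le a\delta).\tag{8}$$

### Proof of Theorem 1

Here $c\to0$. For fixed $(t,v)$, we have $\rho(t)\to1$ and $w-(z-Jt)\to0$. Condition B(ii) then gives
$$h_{\rm near}-\phi(z-Jt)K(v)\to0.$$
By (7), (8) and the boundedness of $z$, both terms are at most $C_k(1+|t|+|v|)^{-k}$ for every $k$. Since $\phi(z-Jt)=\phi(z_2)\phi(t-z_1)$, dominated convergence and Lemma 2 give
$$\iint(1+|t|)\,\big|h-\phi(z_2)\phi(t-z_1)K(v)\big|\,dt\,dv\to0.$$
In particular $\iint h=\phi(z_2)+o(1)$, which is bounded away from zero. Normalizing and integrating out $v$, we find that the density $p_n$ of $a\theta_{\rm ACC}$ satisfies
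$$\int(1+|t|)\,|p_n(t)-\phi(t-z_1)|\,dt\to0.$$
Thus $a\theta_{\rm ACC}-z_1$ tends to $Z$ in total variation, and its mean $a\theta_\varepsilon-z_1$ tends to zero. A vanishing shift changes a normal law by a vanishing amount in total variation, so (2) follows. Also $W=z_1+o_p(1)$, which gives (3). ∎

### Proof of Theorem 2

Put $y=as=z+cv$, and use the coordinates
$$u=t-y_1,\qquad x_1=(1+\tau\varepsilon)v_1,\qquad x_2=(1+c)v_2.$$
This change is affine with Jacobian $O(a^d)$, so $h$ is also proportional to the density of $(u,x)$. The vector $x$ is an invertible linear function of $s-s_{\rm obs}$. Define $G(x)=\rho(y_1)\phi(y_2)K(v)$. The first two steps show that
$$\iint(1+|u|^2)\,|h-\phi(u)G(x)|\,du\,dx\to0.\tag{9}$$
Because $|u|\le Ca(1+|t|+|v|)$, Lemma 2 allows us to replace $h$ by $h_{\rm near}$ in (9).

*Step 1: a uniform bound.* Let $M=1+|u|+|v_1|+|x_2|$. Since $|x_2|=|v_2|+|y_2-z_2|$, this is comparable to $1+|u|+|y_2|+|v|$. Write
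$$w=(-u,y_2)-e,\qquad e=a\eta(t/a)-Jt.$$
On $|t|\le a\delta$ we have $|e|\le|t|/2$. If $c$ is unbounded we also have $|e|\le C|t|^2/a$, and $(1+c)^2/a\to0$. In either case (8) gives $|e|\le CR^2$, so $M\le CR^2$. Consequently both
$$1_{\{|t|\le a\delta\}}\,g_n(w\mid t/a)K(v)\qquad\text{and}\qquad\phi(u)\phi(y_2)K(v)$$
are at most $C_kM^{-k}$ for every $k$.

Where $M$ is bounded, $t=O(1+c)$, so $t/a\to0$ and $e\to0$ uniformly. For $e$, this follows from differentiability if $c$ is bounded, and from the quadratic bound otherwise. By Condition B(ii), the difference of the two displayed functions tends to zero uniformly there. Using the envelope $C_{k+1}M^{-k-1}$ where $M$ is large, we see that the difference is at most $o(1)M^{-k}$ uniformly everywhere. Hence
$$|h_{\rm near}-\phi(u)G(x)|\le\big\{o(1)\,\rho(y_1)+C_k|\rho(y_1+u)-\rho(y_1)|\big\}M^{-k}.\tag{10}$$

*Step 2: integration.* Let $\omega(\cdot)=(1+|\cdot|)^{-d-4}$ and $k=3(d+4)$, so that $M^{-k}\le\omega(u)\omega(v_1)\omega(x_2)$. We claim that, uniformly in $u$,
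$$\int\rho(y_1)\,\omega(v_1)\,dx_1=O(1),\qquad\int|\rho(y_1+u)-\rho(y_1)|\,\omega(v_1)\,dx_1=o(1)(1+|u|).\tag{11}$$
Along indices where $\tau\varepsilon$ is bounded, $dx_1\le C\,dv_1$, and (7) gives $\rho(y_1)\le C(1+|v_1|)$. Both claims then follow from (7).

If $\tau\varepsilon$ is unbounded, it remains to treat the indices with $\tau\varepsilon\ge1$. For these, $dx_1\le(2\tau/a)^p\,dy_1$, while $\int\rho=a^p/r_n(0)\le C(a/\tau)^p$. This gives the first claim. The second follows from (5) on dividing the shift $u$ into at most $1+|u|$ steps of length at most one.

Integrating (10) with the help of (11) proves (9).

*Step 3: projection.* For a sufficiently small fixed $\gamma>0$, the function $G$ is bounded away from zero on $|x|\le\gamma$, uniformly for large $n$. Indeed, on that ball $|v|\le\gamma$, $|y_2|\le|z|+\gamma$ and $(\tau/a)|y_1|\le\gamma+o(1)$, so Condition C and (7) apply.

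Let $H(x)=\int h\,du$. By (9), $\int|H-G|\to0$. Hence $\int H$ is bounded away from zero, and
$$d_n=\iint(1+|u|^2)\,|h-\phi(u)H(x)|\,du\,dx\to0.$$
Second moments of $(u,x)$ are finite by (8) and Lemma 2. Let $\ell(x)$ be the affine least squares fit of $u$ on $x$. Since $\int u\phi(u)\,du=0$, the Cauchy–Schwarz inequality gives
$$\Big|\int uh\,du\Big|^2=\Big|\int u(h-\phi H)\,du\Big|^2\le2H\int|u|^2\,|h-\phi H|\,du.$$
The fit $\ell$ is also the orthogonal projection of $E(u\mid x)=\int uh\,du/H$ onto the affine functions. Therefore
$$\int|\ell|^2H\,dx\le\int|E(u\mid x)|^2H\,dx\le2d_n\to0.\tag{12}$$

Now $t=y_1+u$, and $y_1$ is affine in $x$. The residual of $t$ and its fitted value at $x=0$ are thus
$$V=u-\ell(x),\qquad W=z_1+\ell(0).$$
Since $d_n\to0$, the law of $(u,x)$ is within $o(1)$ in total variation of that of $(Z,x)$, with $Z$ independent of $x$. The total variation distance between $Z-\ell(x)$ and $Z$ is at most $E|\ell(x)|$, which tends to zero by (12). This proves (2).

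Finally, $H$ is bounded away from zero on $|x|\le\gamma$, outside a set of vanishing Lebesgue measure. By (12), $\ell\to0$ in measure on this ball. As $\ell(0)=\{\ell(x)+\ell(-x)\}/2$, it follows that $\ell(0)\to0$. Hence $W=z_1+o_p(1)$, which proves (3). ∎

### Conditions A–C follow from those of TLX

Condition A is contained in their Conditions 3–5, and Condition B(i) in their Condition 6. Their Condition 7 makes $K$ a decreasing function of a norm with a stretched exponential tail, which gives Condition C.

Their Conditions 8 and 9 concern the density $f_{W_n}$ of $a_nA(\theta)^{-1/2}\{S_n-\eta(\theta)\}$. Here $A(\theta)$ is positive definite, bounded on $\mathcal P$ and continuous near $\theta_0$. We have
$$g_n(w\mid\theta)=\{\det A(\theta)\}^{-1/2}f_{W_n}\{A(\theta)^{-1/2}w\mid\theta\}.$$
Near $\theta_0$, those conditions bound $|f_{W_n}-\phi|$ by $o(1)$ times a fixed bounded function with a stretched exponential tail. After shrinking $\mathcal P_0$, this gives Condition B(ii) with $A_0=A(\theta_0)$, and the density bound in B(iii).

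Away from $\theta_0$, their Condition 9(ii) supplies a uniform stretched exponential tail. With the boundedness of $A$, these tail bounds give the moment bound in B(iii). Condition 9(ii) is printed with the normal approximation $\tilde f_{W_n}$ in place of $f_{W_n}$, which would make its tail bound vacuous. We read it as in Condition 5 of Li & Fearnhead (2018b), which it reproduces.
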